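# Soundness of the Monte Carlo test for pseudomonotone mappings in Euclidean spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boikanyo and Zegeye questioned the use of random pairs of points to verify pseudomonotonicity. They showed that a mapping checked in this way was not pseudomonotone, and repaired it by changing a scalar factor. We ask whether a small repair is always possible. Let $T$ be a measurable mapping on a convex body $K\subset\mathbb R^n$, and let $\delta$ be the probability that a uniformly random pair violates the defining implication. We prove that $\delta=0$ if and only if $T$ agrees almost everywhere with a pseudomonotone mapping. If $\delta$ is small, the direction of $T$ is close in measure to a continuous pseudomonotone mapping, and within a bounded equicontinuous family $T$ itself is uniformly close to one. These two estimates are not explicit. For Lipschitz mappings in the plane, $T$ lies within $O(\delta^{1/5})$ of the polynomial mappings that are pseudomonotone on $K$, and the exponent is optimal.

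**Mathematics Subject Classification (2020):** 47H05, 47J20, 39B82, 41A29, 65C05.

**Keywords:** Pseudomonotone mapping, Monte Carlo test, stability, polynomial approximation, variational inequality.

## 1. Introduction

Let $K\subset\mathbb R^n$ be a compact convex set with nonempty interior. A mapping $T:K\to\mathbb R^n$ is *pseudomonotone* [16] if no pair $(x,y)\in K\times K$ satisfies
$$\langle Tx,y-x\rangle\ge 0>\langle Ty,y-x\rangle. \tag{1.1}$$
We say that a pair satisfying (1.1) *fails*. Pseudomonotonicity is a standard hypothesis for variational inequality algorithms, but it is hard to check. The problem is NP-hard already for gradients of quartic polynomials [1]. A tempting substitute is to draw many random pairs and accept $T$ if none fails.

Shehu, Dong and Jiang [19] appealed to such a Monte Carlo check for
$$T_0(x_1,x_2)=\big(x_1^2+(x_2-1)^2\big)\,(1+x_2,\,-x_1). \tag{1.2}$$
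In their study of split equality variational inequalities, Boikanyo and Zegeye [5, Remark 2.12] found a failing pair for $T_0$ and called the method into question. They then obtained a pseudomonotone mapping by adding $1$ to the scalar factor [5, Example 2.13]. Any positive constant would do as well, so here the test erred by an arbitrarily small amount. This suggests the following question.

> If a mapping passes the Monte Carlo test, must a pseudomonotone mapping lie nearby, and how near?

The usual averaging arguments do not apply, because pseudomonotone mappings do not form a convex set. Moreover, a continuous quasimonotone mapping can be far from all of them (Example 5.3).

Let $m$ be normalized Lebesgue measure on $K$. For measurable $T$ put
$$\delta(T)=(m\otimes m)\{(x,y):(x,y)\text{ fails}\}.$$
We prove three results.

1. In every dimension, $\delta(T)=0$ if and only if $T$ equals a pseudomonotone mapping almost everywhere (Theorem 3.5).
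2. In every dimension, a small $\delta(T)$ forces the direction of $T$ to be close in measure to a continuous pseudomonotone mapping. The threshold does not depend on $T$. Within a bounded equicontinuous family, $T$ itself is uniformly close to such a mapping (Theorem 3.6).
3. For continuous $T$ in the plane there is an explicit uniform estimate, and the nearby mapping can be taken polynomial (Theorem 3.9). For Lipschitz $T$ the rate is $\delta(T)^{1/5}$, which is optimal (Example 5.2).

The first result is an analogue of the theorems of de Bruijn [8] and Jurkat [15] on almost additive functions, and of Kuczma [17] on almost convex functions. The closest work we know on pseudomonotone mappings is that of László and Viorel [18]. They pass from a self segment-dense subset to the whole domain, assuming lower semicontinuity and a nonvanishing condition off that subset. We allow zeros and a positive proportion of failing pairs, and in Theorems 3.5 and 3.6(i) we assume no continuity. We know of no earlier stability estimate in terms of $\delta(T)$.

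Several of our tools have precedents. Generic single-directionality is studied in [2, 12], and the KKM approach to Minty solutions in [7, 14]. Lemma 3.3 uses an operator version of the ball-proximal map of [11]. Theorem 3.6 follows the limit method for removal lemmas [9]. Lemma 3.7 borrows the idea of random self-correction from [3]. In Lemma 3.8 we encode a field by an indicator function on points and directions, as in kinetic formulations [13].

## 2. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for closed balls and $\mathbb S$ for the unit sphere. For continuous $T$ we put
$$\|T\|=\max_K|Tx|,\qquad \omega(r)=\max\{|Tx-Ty|:\ x,y\in K,\ |x-y|\le r\}.$$
Since $K$ is convex, $\omega(tr)\le\lceil t\rceil\,\omega(r)$ for $t>0$.

Exchanging the two points shows that $T$ is pseudomonotone if and only if
$$\langle Ty,x-y\rangle>0\ \Longrightarrow\ \langle Tx,x-y\rangle>0 .$$
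Multiplication by a positive function preserves this property. If only $\langle Tx,x-y\rangle\ge0$ is required in the conclusion, $T$ is called *quasimonotone*.

**Lemma 2.1.** [10] *Let $L\subset\mathbb R^n$, and let $F(z)$, $z\in L$, be compact sets. If $\operatorname{conv}Z\subset\bigcup_{z\in Z}F(z)$ for every finite $Z\subset L$, then $\bigcap_{z\in L}F(z)\neq\emptyset$.*

**Lemma 2.2.** *Let $B$ be a closed ball, and let $\Phi:B\rightrightarrows\mathbb R^n$ have nonempty convex values and a compact graph. Then there are $x\in B$ and $w\in\Phi(x)$ such that $x$ minimizes $\langle w,\cdot\rangle$ over $B$.*

*Proof.* Apply Kakutani's fixed point theorem to $(x,w)\mapsto\operatorname{argmin}_B\langle w,\cdot\rangle\times\Phi(x)$. □

The next criterion is classical; compare [6].

**Lemma 2.3.** *A $C^1$ mapping $X$ is pseudomonotone on a convex set if, at every point $x$ of that set,*
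$$\xi\ne0,\quad\langle X(x),\xi\rangle=0\quad\Longrightarrow\quad\langle DX(x)\xi,\xi\rangle>0. \tag{2.1}$$
*On a compact set, (2.1) is stable under $C^1$-small perturbations.*

*Proof.* For $x\ne y$, the function $s\mapsto\langle X(x+s(y-x)),y-x\rangle$ has positive derivative at each zero in $[0,1]$. It therefore cannot pass from a nonnegative value to a negative one. Stability follows by compactness, taking $|\xi|=1$. □

**Definition 2.4.** A *direction field* is a compact set $G\subset K\times\mathbb S$ whose fibres $G(x)$, $x\in K$, are nonempty, and such that
$$\min\{\langle u,y-x\rangle,\langle v,x-y\rangle\}\le0\quad\text{for all }u\in G(x),\ v\in G(y). \tag{2.2}$$

Inequality (2.2) extends at once to $u\in\operatorname{conv}G(x)$, $v\in\operatorname{conv}G(y)$, and to positive multiples of such vectors.

## 3. Main results

We work under the following assumptions.

- **(A1)** $K\subset\mathbb R^n$ is compact and convex, and $B(0,\kappa)\subset K\subset B(0,1)$ for some $\kappa>0$.
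- **(A2)** $T:K\to\mathbb R^n$ is Lebesgue measurable.

The inclusions in (A1) can be arranged by a translation and a dilation, which do not change $\delta(T)$. The test under study is as follows.

**Monte Carlo test.**

- **Step 1.** Draw $N$ independent pairs with law $m\otimes m$.
- **Step 2.** Reject $T$ if one of them fails, and accept it otherwise.

The probability of acceptance is $(1-\delta(T))^N$.

We begin with three lemmas on a direction field $G$. Let $D$ be the set of interior points $x$ of $K$ at which $G(x)$ is a singleton $\{u(x)\}$. Since $G$ is compact, $u$ is continuous on $D$. Let $H\subset G$ be the closure of the graph of $u$, and put
$$M=\{p\in K:\ \langle v,p-y\rangle\le0\ \text{ for all }(y,v)\in H\}.$$

**Lemma 3.1.**

(a) *We have $m(D)=1$, so $H$ is a direction field. The set $M$ is compact and convex, and $m(M)=0$.*

(b) *If $y\in D$, $x\in K$ and $\langle u(y),x-y\rangle>0$, then $\langle w,x-y\rangle>0$ for all $w\in H(x)$.*

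(c) *If $x\in K\setminus M$, then $0\notin\operatorname{conv}H(x)$.*

*Proof.* (a) For $e\in\mathbb S$, let $A_e$ be the set of $x$ such that $\langle\cdot,e\rangle$ takes both a positive and a negative value on $G(x)$. This set is $\sigma$-compact. By (2.2) it meets each line parallel to $e$ at most once, so it is null. Every point at which $G$ has two values lies in $A_e$ for some $e$ in a fixed countable dense subset of $\mathbb S$. Hence $m(D)=1$.

The set $M$ is clearly compact and convex. At an interior point $y$ of $M$, any $v\in H(y)$ would have to vanish. So $M$ has empty interior and is null.

(b) Every $y'\in D$ near $y$ satisfies $\langle u(y'),x-y'\rangle>0$, and hence $\langle w,x-y'\rangle\ge0$. Letting $y'\to y+tw$, for a small $t>0$, gives $\langle w,x-y\rangle\ge t$.

(c) By the definition of $H$, there is $y\in D$ with $\langle u(y),x-y\rangle>0$. Apply (b). □

**Lemma 3.2.** *For each $y\in\operatorname{int}K$ there is $v(y)\in\operatorname{conv}H(y)$ such that, for all $x\in K$,*
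$$\langle v(y),x-y\rangle>0\ \Longrightarrow\ \langle w,x-y\rangle>0\quad\text{for all }w\in H(x).$$

*Proof.* Let $P$ be the compact set of $x\in K$ such that $\langle w,y-x\rangle\ge0$ for some $w\in H(x)$. We need $v\in\operatorname{conv}H(y)$ with $\langle v,x-y\rangle\le0$ on $P$. Suppose there is none. The minimax theorem then gives a convex combination
$$d=\sum_i\lambda_i(x_i-y),\qquad x_i\in P,$$
such that $\langle v,d\rangle>0$ for all $v\in H(y)$. Choose $w_i\in H(x_i)$ with $\langle w_i,y-x_i\rangle\ge0$.

For $0<t<1$, the point $x_i^t=y+t(x_i-y)$ is interior to $K$. For small $\tau>0$ we have $\langle w_i,x_i^t+\tau w_i-x_i\rangle>0$. By (2.2), every $w\in H(x_i^t+\tau w_i)$ satisfies $\langle w,x_i^t+\tau w_i-x_i\rangle\ge0$. Letting $\tau\to0$, we obtain
$$w_i^t\in H(x_i^t)\quad\text{with}\quad\langle w_i^t,y-x_i^t\rangle\ge0 .$$

For small $t$, compactness of $H$ gives $\langle w_i^t,d\rangle>0$. Thus $z=y+td=\sum_i\lambda_ix_i^t$ satisfies $\langle w_i^t,z-x_i^t\rangle>0$ for all $i$.

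Approximate $(x_i^t,w_i^t)$ by $(x_i',u(x_i'))$ with $x_i'\in D$, and put $z'=\sum_i\lambda_ix_i'$. For close approximations the strict inequalities persist. By Lemma 3.1(b), any $w\in H(z')$ then satisfies $\langle w,z'-x_i'\rangle>0$ for all $i$. This contradicts $\sum_i\lambda_i(z'-x_i')=0$. □

**Lemma 3.3.** *There are continuous pseudomonotone mappings $U_s:K\to B(0,1)$, $0<s<1$, with the following property. If $H(x)=\{e\}$ and $x\notin\overline{M\cap\operatorname{int}K}$, then $U_{s_j}x_j\to e$ whenever $s_j\to0$ and $x_j\to x$.*

*Proof.* Put $\rho=\kappa s/3$ and $K_s=(1-s)K$. Then $B(z,2\rho)\subset\operatorname{int}K$ for $z\in K_s$. Let
$$O=\{z\in K_s:\operatorname{dist}(z,M)>\rho\},$$
where the distance is infinite if $M=\emptyset$.

For $z\in O$, apply Lemma 2.2 to $\operatorname{conv}H$ on $B(z,\rho)$. The resulting $w$ is nonzero by Lemma 3.1(c). Hence
$$z=x+\rho\nu,\qquad \nu=w/|w|,\qquad w\in\operatorname{conv}H(x).$$
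Fix one such representation for each $z$, and write $\nu=\nu(z)$. For a second point $z'=x'+\rho\nu'$ of $O$,
$$\langle\nu,z'-z\rangle=\langle\nu,x'-x\rangle-\tfrac\rho2|\nu-\nu'|^2 .$$
Together with (2.2), this gives
$$\min\{\langle\nu,z'-z\rangle,\langle\nu',z-z'\rangle\}\le-\tfrac\rho2|\nu-\nu'|^2. \tag{3.1}$$
Thus $\rho|\nu-\nu'|^2\le2|z-z'|$, and $\nu$ is continuous on $O$. If $(z,z')$ failed for $\nu$, then (3.1) would force $\nu=\nu'$, which is incompatible with (1.1). So $\nu$ is pseudomonotone on $O$.

Any $z_0\in K_s\setminus O$ has the form $p+\rho b$ with $p\in M$ and $|b|\le1$. Therefore
$$\langle\nu,z_0-z\rangle=\langle\nu,p-x\rangle+\rho(\langle\nu,b\rangle-1)\le0 .$$
It follows that the mapping
$$W(z)=\begin{cases}\min\{1,\ \operatorname{dist}(z,M)/\rho-1\}\,\nu(z),&z\in O,\\ 0,&z\in K_s\setminus O,\end{cases}$$
is continuous and pseudomonotone. Set $U_sx=W((1-s)x)$.

For the last assertion, the balls $B((1-s_j)x_j,2\rho_j)$ lie in $\operatorname{int}K$ and shrink to $x$. They eventually miss $M$. Then $U_{s_j}x_j$ is a normalized convex combination of values of $H$ at a point tending to $x$, and so it tends to $e$. □

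The next lemma produces a direction field from mappings with few failing pairs.

**Lemma 3.4.** *Let $T_k$ be measurable mappings with $\delta(T_k)\to0$. Put $e_k(x)=T_kx/|T_kx|$, with $e_k(x)=0$ if $T_kx=0$. Let $\mu_k$ be the image of $m$ under $x\mapsto(x,e_k(x))$. Along a subsequence, $\mu_k$ converges weakly to a measure $\mu$ on $K\times(\mathbb S\cup\{0\})$. If $\Sigma=\operatorname{supp}\mu$, $Z=\{x:(x,0)\in\Sigma\}$ and $e\in\mathbb S$, then*
$$G=\big(\Sigma\cap(K\times\mathbb S)\big)\cup\big(Z\times\{e\}\big)$$
*is a direction field.*

*Proof.* The subsequence exists by compactness. The first marginal of $\mu$ is $m$, so $\Sigma$ projects onto $K$. Consider the pairs $((x,a),(y,b))$ such that
$$\langle b,x-y\rangle>0,\qquad\text{and either }a=0\text{ or }\langle a,y-x\rangle>0 .$$
They form an open set, because $0$ is isolated in $\mathbb S\cup\{0\}$. Its $\mu_k\otimes\mu_k$ measure is at most $\delta(T_k)$. By the portmanteau theorem it is $\mu\otimes\mu$-null, so it misses $\Sigma\times\Sigma$.

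This proves (2.2) whenever at least one of the two elements comes from $\Sigma\cap(K\times\mathbb S)$. For two elements of $Z\times\{e\}$, (2.2) is trivial. □

**Theorem 3.5.** *Assume (A1) and (A2). Then $\delta(T)=0$ if and only if there is a pseudomonotone mapping $S:K\to\mathbb R^n$ with $S=T$ almost everywhere.*

*Proof.* Sufficiency is clear. Suppose $\delta(T)=0$, and apply Lemma 3.4 to the constant sequence $T_k=T$. Then $u(y)=Ty/|Ty|$ for almost every $y$ with $Ty\ne0$. Define the compact convex set
$$M_0=\{p\in K:\ \langle Ty,p-y\rangle\le0\ \text{ for almost every }y\}.$$
It contains $M$. By Fubini's theorem, almost every zero of $T$ lies in $M_0$.

Conversely, use a countable dense subset of $M_0$ to see that almost every $y$ satisfies $\langle Ty,p-y\rangle\le0$ for all $p\in M_0$ at once. Such a $y$ has $Ty=0$ if it is interior to $M_0$. Since $\partial M_0$ is null, $T=0$ almost everywhere on $M_0$.

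Let $p\in M_0$. Then $\langle u(y),p-y\rangle\le0$ for almost every $y\notin M_0$, and by continuity for every $y\in D\setminus M_0$. Consequently,
$$\langle w,p-y\rangle\le0\qquad(p\in M_0,\ y\in K\setminus M_0,\ w\in\operatorname{conv}H(y)). \tag{3.2}$$

Define $S$ as follows.

- On $M_0$, let $S=0$.
- At $y\in\partial K\setminus M_0$, let $Sy$ be an outer unit normal to $K$.
- At $y\in\operatorname{int}K\setminus M_0$, let $Sy=Ty$ if $Ty$ is a positive multiple of the vector $v(y)$ of Lemma 3.2. Otherwise let $Sy=v(y)$.

Since $v=u$ on $D$, we have $S=T$ almost everywhere.

Suppose $\langle Sy,x-y\rangle>0$. Then $y\in\operatorname{int}K\setminus M_0$, and $x\notin M_0$ by (3.2). If $x$ is interior to $K$, Lemma 3.2 gives $\langle Sx,x-y\rangle>0$. If $x\in\partial K$, the same inequality holds because $Sx$ is an outer normal and $y$ is interior. Thus $S$ is pseudomonotone. □

**Theorem 3.6.** *Assume (A1), and let $\varepsilon>0$.*

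(i) *There is $\eta=\eta(K,\varepsilon)>0$ such that every measurable $T$ with $\delta(T)\le\eta$ admits a continuous pseudomonotone $U:K\to B(0,1)$ with*
$$m\big\{x:\ Tx\ne0,\ \big|Tx/|Tx|-Ux\big|\ge\varepsilon\big\}<\varepsilon .$$

(ii) *Let $\mathcal F$ be a bounded equicontinuous family of mappings $K\to\mathbb R^n$. There is $\eta=\eta(K,\mathcal F,\varepsilon)>0$ such that every $T\in\mathcal F$ with $\delta(T)\le\eta$ admits a continuous pseudomonotone $S$ with $\|T-S\|<\varepsilon$.*

*Proof.* In either case, suppose there are counterexamples $T_k$ with $\delta(T_k)\to0$. Apply Lemma 3.4, and take the mappings $U_s$ of Lemma 3.3.

(i) As $s\to0$, we have $U_s\to u$ on $D\setminus M$, which has full measure. Fix $s$ such that
$$m\{x\in D:|u(x)-U_sx|\ge\varepsilon\}<\varepsilon .$$
The set $Q=\{(x,v)\in K\times\mathbb S:|v-U_sx|\ge\varepsilon\}$ is closed. For $\mu$-almost every $(x,v)\in Q$ we have $x\in D$ and $v=u(x)$. Hence
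$$\limsup_k\mu_k(Q)\le\mu(Q)<\varepsilon .$$
So $U_s$ works for $T_k$ when $k$ is large, a contradiction.

(ii) By the Arzelà–Ascoli theorem, we may assume that $T_k\to T$ uniformly. If $Tx\neq0$, then $e_k\to T/|T|$ uniformly near $x$. Therefore $G(x)=H(x)=\{Tx/|Tx|\}$.

Let $p\in M\cap\operatorname{int}K$. Then $\langle Ty,p-y\rangle\le0$ on $D$, and hence on $K$. Taking $y=p-tTp$ and $t\downarrow0$ gives $Tp=0$. Thus $T$ vanishes on $\overline{M\cap\operatorname{int}K}$.

Put $S_sx=(|Tx|+s)U_sx$, which is continuous and pseudomonotone. Let $s_j\to0$ and $x_j\to x$. Then $S_{s_j}x_j\to Tx$: this follows from Lemma 3.3 if $Tx\ne0$, and from $|U_s|\le1$ if $Tx=0$. By compactness, $S_s\to T$ uniformly. Hence $\|T_k-S_s\|<\varepsilon$ for small $s$ and large $k$, a contradiction. □

We now turn to the plane, where the repair can be constructed explicitly. In the next two lemmas we assume the following.

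- **(B1)** $n=2$, and $T$ is continuous and not identically zero.
- **(B2)** $0<r<\kappa/8$ and $\delta(T)\le(r/10)^5$.

Put
$$L=(1-3r/\kappa)K,\qquad \sigma=\omega(2r)+r\|T\|>0 .$$
For $z\in L$, let $V(z)$ be the set of all nonempty finite positive combinations of vectors
$$z-x,\qquad\text{where }x\in\operatorname{int}L\text{ and }\langle Tx,z-x\rangle>\sigma|z-x| . \tag{3.3}$$
The vectors in (3.3) form an open set. So $V(z)$ is an open convex cone, possibly empty.

**Lemma 3.7.** *Assume (A1), (B1) and (B2). There is $o\in L$ such that $o-z\notin V(z)$ for every $z\in L$.*

*Proof.* Let $w$ be uniform in $B(0,r)$. Let $R$ be the rotation through an independent angle $\theta$, uniform in $[-r,r]$. For $x$ within $r/20$ of $L$, define
$$f(x,\xi)=\mathbb P\big(\langle T(R(x+w)),R\xi\rangle\le0\big).$$
The points involved lie in $L+B(0,3r)\subset K$. The function $f$ is unchanged by positive scaling of $\xi$, and
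$$f(x,0)=1,\qquad f(x,\xi+\zeta)\le f(x,\xi)+f(x,\zeta). \tag{3.4}$$
For $x\in L$ we have $|R(x+w)-x|\le2r$ and $|R\xi-\xi|\le r|\xi|$. Hence
$$\langle Tx,\xi\rangle>\sigma|\xi|\ \Longrightarrow\ f(x,\xi)=0. \tag{3.5}$$

We claim that, if $x$ and $y=x+s\xi$ belong to $L$, with $s\ge0$ and $|\xi|=1$, then
$$f(y,\xi)\le f(x,\xi)+\tfrac1{10}. \tag{3.6}$$
Let $t$ be uniform in $[r/40,r/20]$ and independent of $(w,\theta)$. Put
$$X=R(x+w),\qquad Y=R(y+t\xi+w).$$
Translating the disc $B(0,r)$ by $t\xi$ changes its uniform law by at most $2rt/(\pi r^2)\le1/20$ in total variation. Therefore
$$f(y,\xi)\le\tfrac1{20}+\mathbb P(\langle TY,R\xi\rangle\le0).$$
Now $Y-X=(s+t)R\xi$. If $\langle TY,R\xi\rangle\le0<\langle TX,R\xi\rangle$, then the pair $(Y,X)$ fails.

In polar coordinates, $Y-X$ has density at most
$$\frac1{2r}\cdot\frac{40}{r}\cdot\frac{40}{r}=\frac{800}{r^3}.$$
Given $Y-X$, the point $X$ is uniform in a disc of radius $r$. So $(X,Y)$ has density at most $800/(\pi r^5)$. The failing pairs have Lebesgue measure at most $\pi^2\delta(T)$. Hence $(Y,X)$ fails with probability at most $800\pi\,\delta(T)/r^5<1/20$. This proves (3.6).

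By (3.5) and (3.6), each vector $\xi$ in (3.3) satisfies $f(z,\xi)\le1/10$. If $0\in V(z)$, Carathéodory's theorem and (3.4) would give $1\le3/10$. Thus every $\zeta\in V(z)$ is nonzero, and is a positive combination of at most two vectors from (3.3). It follows that $f(z,\zeta)\le2/10$. A second use of (3.6) gives
$$f(p,p-z)\le\tfrac3{10}\qquad\text{whenever }p,z\in L\text{ and }p-z\in V(z). \tag{3.7}$$

Consider the compact sets $F(z)=L\setminus(z+V(z))$. Suppose the hypothesis of Lemma 2.1 fails. Then some $p$ is a convex combination of points $z_i\in L$ with $p-z_i\in V(z_i)$, and three points suffice. Since $\sum_i\lambda_i(p-z_i)=0$, (3.4) and (3.7) give $1\le9/10$, which is false. Lemma 2.1 now provides $o$. □

**Lemma 3.8.** *Assume (A1), (B1) and (B2), and let $K'=(1-4r/\kappa)K$. There is a polynomial mapping which is pseudomonotone on $K'$ and differs from $T$ by at most $5\sigma$ on $K'$.*

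*Proof.* Note that $K'\subset\operatorname{int}L$. Translate coordinates so that the point $o$ of Lemma 3.7 is the origin. Write $x^\perp=(-x_2,x_1)$ and $[x,\xi]=\langle x^\perp,\xi\rangle$, and let $\Omega=\{(x,\xi):[x,\xi]>0\}$. We use two *moves* on $\Omega$:
$$(x,\xi)\mapsto(x+s\xi,\xi),\qquad(x,\xi)\mapsto(x,\xi+sx),\qquad s\ge0 .$$

*Step 1: separating positive and negative directions.* Define the open sets
$$A^\pm=\{(x,\xi)\in\Omega:\ x\in\operatorname{int}L,\ \pm\langle Tx,\xi\rangle>\sigma|\xi|\}.$$
Let $E$ consist of all pairs $(ax+c\xi,\ \lambda(bx+d\xi))$ with
$$(x,\xi)\in A^+,\qquad a,d>1,\qquad b,c,\lambda>0,\qquad ad-bc=1 .$$
This is an open subset of $\Omega$. It is preserved by both moves and by positive scaling of the second vector. It contains $A^+$, because $A^+$ is open and the admissible matrices accumulate at the identity.

We claim that $E\cap A^-=\emptyset$. Otherwise there are $(x,\xi)\in A^+$ and admissible $a,b,c,d$ such that $(y,\zeta)=(ax+c\xi,bx+d\xi)\in A^-$. Put $z=(\zeta-\xi)/b$. Using $ad-bc=1$, one checks that
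$$z=x+\frac{d-1}{b}\,\xi=y-\frac{a-1}{b}\,\zeta=\frac{(a-1)x+(d-1)y}{ad-1}.$$
Since $a+d-2\le ad-1$, we have $z\in\operatorname{conv}\{0,x,y\}\subset L$. The first two expressions show that $\xi$ and $-\zeta$ belong to $V(z)$. Hence $-z=(\xi-\zeta)/b\in V(z)$, contrary to Lemma 3.7.

*Step 2: a smooth pseudomonotone field.* For $0<\rho<1$, define on $\Omega$
$$\chi(x,\xi)=\begin{cases}\mathbf 1_E(x,\xi),&[x,\xi]\ge\rho|\xi|,\\ \mathbf 1_{\{\langle x,\xi\rangle>0\}},&[x,\xi]<\rho|\xi|.\end{cases}$$
This function does not decrease under either move. The first move leaves $[x,\xi]/|\xi|$ unchanged and increases $\langle x,\xi\rangle$. The second decreases the angle $\alpha\in(0,\pi)$ from $x$ to $\xi$. The condition $|x|\sin\alpha\ge\rho$ defines an interval symmetric about $\pi/2$, and $\chi$ equals $0$ above it and $1$ below it. If this interval is empty, then $\chi=\mathbf 1_{\{\alpha<\pi/2\}}$.

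Let $k$ be a smooth probability density on the $2\times2$ matrices. We require it to depend only on the Frobenius distance from the identity, and to vanish when that distance exceeds $\rho$. Put
$$h(x,\xi)=\frac{\langle x,\xi\rangle}{[x,\xi]},\qquad \Psi(x,\xi)=\int\chi(gx,g\xi)\,k(g)\,dg+\rho\,h(x,\xi).$$
Regard $(x,\xi)$ as a matrix $J$ with columns $x$ and $\xi$. The integral equals $(\det J)^{-2}\int\chi(g)k(gJ^{-1})\,dg$, so $\Psi$ is smooth on $\Omega$.

Linear maps commute with the moves, so the integral does not decrease under them. The derivatives of $h$ along the two moves are $|\xi|^2/[x,\xi]$ and $|x|^2/[x,\xi]$. Thus $\Psi$ has a positive derivative along both moves. It is also unchanged by positive scaling of $\xi$.

For $x\ne0$, the function $t\mapsto\Psi(x,x^\perp+tx)$ has derivative at least $\rho$ on $\mathbb R$. By the implicit function theorem, there is a smooth function $q$ on $\mathbb R^2\setminus\{0\}$ with
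$$\Psi(x,x^\perp-q(x)x)=\tfrac12 .$$
Set $X(x)=x+q(x)x^\perp$. For $(x,\xi)\in\Omega$, the vector $\xi$ is a positive multiple of $x^\perp+h(x,\xi)x$, and
$$\langle X(x),\xi\rangle=[x,\xi]\big(h(x,\xi)+q(x)\big).$$
The integral form of the mean value theorem therefore gives
$$\langle X(x),\xi\rangle=\gamma(x,\xi)\big(\Psi(x,\xi)-\tfrac12\big), \tag{3.8}$$
with $\gamma$ smooth and positive on $\Omega$.

Let $x\ne0$, and let $\xi\neq0$ be orthogonal to $X(x)$. Then $\xi$ is not parallel to $x$, so after a change of sign $(x,\xi)\in\Omega$. Differentiating (3.8) along the first move proves (2.1) at $x$.

If $0<|x|<\rho/2$, then $|gx|<\rho$ on the support of $k$, so only the second case in the definition of $\chi$ occurs. Conjugation by the reflection fixing $x$ preserves $k(g)\,dg$ and reverses the sign of $\langle gx,gx^\perp\rangle$. This quantity is nonzero for almost every $g$. Hence $\Psi(x,x^\perp)=1/2$ and $q(x)=0$. With $X(0)=0$, the field $X$ is the identity near the origin. It is therefore smooth and satisfies (2.1) on all of $\mathbb R^2$.

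*Step 3: comparison with $T$.* If $0\in\operatorname{int}L$, then $|T(0)|\le\sigma$. Otherwise, take $z=-tT(0)$ and $x=2z$ with $t>0$ small. Then (3.3) gives $-z\in V(z)$, a contradiction. So, whether or not $0\in K'$, we can choose $\rho_0>0$ such that
$$|Tx|\le2\sigma\qquad\text{for }x\in K',\ |x|<\rho_0 .$$

The conditions
$$x\in K',\quad|x|\ge\rho_0,\quad|\xi|=1,\quad[x,\xi]\ge|x|\sin r,\quad\pm\langle Tx,\xi\rangle\ge2\sigma$$
define compact subsets of $A^\pm$. Take $\rho$ small enough that, on these sets, $\rho|h|<1/2$ and
$$(gx,g\xi)\in A^\pm,\qquad[gx,g\xi]\ge\rho|g\xi|\qquad\text{for all }g\in\operatorname{supp}k .$$
By Step 1 and (3.8), we then have $\pm\langle X(x),\xi\rangle>0$ on these sets.

Fix $x\in K'$ with $|x|\ge\rho_0$, and consider the unit vectors $\xi$ with $\langle X(x),\xi\rangle\le0$. Suppose such a $\xi$ makes an angle of at least $r$ with the line $\mathbb Rx$. Applying the last conclusion to $\xi$ or $-\xi$ gives $\langle Tx,\xi\rangle<2\sigma$. Every other such $\xi$ is within $2r$ of one of these. Therefore
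$$\operatorname{dist}\big(Tx,\mathbb R_+X(x)\big)=\max\{\langle Tx,\xi\rangle:|\xi|\le1,\ \langle X(x),\xi\rangle\le0\}\le2\sigma+2r\|T\|\le4\sigma .$$

Define the continuous nonnegative function
$$\lambda_0(x)=\frac{\max\{\langle Tx,X(x)\rangle,0\}}{\max\{|X(x)|,\rho_0\}^2}.$$
If $|x|\ge\rho_0$, then $|X(x)|\ge\rho_0$, and $\lambda_0(x)X(x)$ is the projection of $Tx$ onto $\mathbb R_+X(x)$. If $|x|<\rho_0$, then $|\lambda_0(x)X(x)|\le|Tx|\le2\sigma$. In both cases $|Tx-\lambda_0(x)X(x)|\le4\sigma$.

Finally, approximate $X$ in $C^1(K')$ by a polynomial mapping $P$, and approximate $\lambda_0$ uniformly by a polynomial $\lambda$ that is positive on $K'$. For close approximations, $\lambda P$ is within $5\sigma$ of $T$, and it is pseudomonotone on $K'$ by Lemma 2.3. □

**Theorem 3.9.** *Assume (A1) with $n=2$, and let $T$ be continuous. If $r>0$ and $\delta(T)\le(r/10)^5$, then there is a polynomial mapping $S$, pseudomonotone on $K$, such that*
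$$\|T-S\|\le\frac{15}{\kappa}\big(\omega(r)+r\|T\|\big).$$

*Proof.* If $T=0$ or $r\ge\kappa/8$, take $S=0$. Otherwise let $S'$ be the mapping of Lemma 3.8, written in the original coordinates, and put $Sx=S'((1-4r/\kappa)x)$. This mapping is polynomial and pseudomonotone on $K$. Since $\kappa\le1$,
$$\|T-S\|\le5\sigma+\omega(4r/\kappa)\le(10+5/\kappa)\,\omega(r)+5r\|T\|\le\frac{15}{\kappa}\big(\omega(r)+r\|T\|\big).\qquad\square$$

**Corollary 3.10.** *Assume (A1) with $n=2$, and let $T$ be $\ell$-Lipschitz. The uniform distance from $T$ to the polynomial mappings that are pseudomonotone on $K$ is at most*
$$150\,\kappa^{-1}\big(\ell+\|T\|\big)\,\delta(T)^{1/5}.$$

*Proof.* Let $r$ decrease to $10\,\delta(T)^{1/5}$ in Theorem 3.9. □

## 4. Applications

Assumption (A1) remains in force throughout this section.

### 4.1. The number of random pairs

**Corollary 4.1.** *Let $n=2$, $\varepsilon>0$ and $0<\beta<1$. Let $T$ be $\ell$-Lipschitz with $\|T\|\le\ell$, and suppose that its uniform distance from the pseudomonotone mappings on $K$ is at least $\varepsilon$. Then the test rejects $T$ with probability at least $1-\beta$ as soon as*
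$$N\ge\Big(\frac{300\,\ell}{\kappa\varepsilon}\Big)^5\ln\frac1\beta .$$

*Proof.* Corollary 3.10 gives $\delta(T)\ge(\kappa\varepsilon/(300\ell))^5$, and $(1-\delta)^N\le e^{-N\delta}$. □

Example 5.2 shows that the order $\varepsilon^{-5}$ is necessary for this test. In any dimension, Theorem 3.6 gives the analogous statements with $N\ge\eta^{-1}\ln(1/\beta)$.

### 4.2. Approximation by pseudomonotone mappings

**Corollary 4.2.** *A continuous mapping $T$ with $\delta(T)=0$ is a uniform limit of continuous pseudomonotone mappings on $K$. If $n=2$, these can be taken polynomial. In particular, on a planar convex body, the polynomial pseudomonotone mappings are dense in the continuous ones.*

*Proof.* Use Theorem 3.6(ii) with $\mathcal F=\{T\}$. For $n=2$, let $r\to0$ in Theorem 3.9. □

### 4.3. Polynomial mappings in any dimension

For polynomial mappings of bounded degree, such as (1.2), a power law holds in every dimension.

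**Corollary 4.3.** *Let $K$ be semialgebraic, and fix $d\in\mathbb N$. There are $C,\alpha>0$, depending only on $K$ and $d$, with the following property. Every polynomial mapping $T$ of degree at most $d$ with $\|T\|\le1$ is at uniform distance at most $C\delta(T)^\alpha$ from the set of continuous pseudomonotone mappings on $K$.*

*Proof.* These mappings form a compact semialgebraic set $\mathcal P$ and have a common Lipschitz constant on $K$. The function
$$\phi(T)=\max_{x,y\in K}\min\{\langle Tx,y-x\rangle,\langle Ty,x-y\rangle\}\ge0$$
is continuous and semialgebraic on $\mathcal P$. It vanishes exactly at the quasimonotone mappings.

If $\phi(T)>0$, every pair within a fixed small multiple of $\phi(T)$ of a maximizing pair fails. Since $m(B(x,t)\cap K)\ge(t/2)^n$ for $x\in K$ and $t\le2$, we obtain $\delta(T)\ge c\,\phi(T)^{2n}$.

The Łojasiewicz inequality [4, Corollary 2.6.7] states that a continuous semialgebraic function on a compact semialgebraic set dominates a constant times a power of the distance to its zero set. Hence there is a quasimonotone $Q\in\mathcal P$ with $\|T-Q\|\le C\delta(T)^\alpha$.

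If $Q=0$, it is pseudomonotone. Otherwise its failing pairs lie in the zero set of the nonzero polynomial $\langle Qx,y-x\rangle$, so $\delta(Q)=0$. Corollary 4.2 then applies to $Q$. □

### 4.4. Variational inequalities

Algorithm 3.1 of [5] relies on the fact that the half-spaces $\{p:\langle Tx,x-p\rangle\ge0\}$ all contain a solution. A small failure probability yields an approximate form of this fact on every convex subset at once.

**Corollary 4.4.** *Let $T$ satisfy the hypotheses of Theorem 3.6(ii) or Theorem 3.9, and let $\varepsilon$ be the resulting bound on $\|T-S\|$. Every nonempty closed convex $C\subset K$ contains a point $p$ such that*
$$\min\{\langle Tp,x-p\rangle,\langle Tx,x-p\rangle\}\ge-\varepsilon|x-p|\qquad\text{for all }x\in C .$$

*Proof.* By the Hartman–Stampacchia theorem, some $p\in C$ satisfies $\langle Sp,x-p\rangle\ge0$ on $C$. Pseudomonotonicity gives $\langle Sx,x-p\rangle\ge0$. Now replace $S$ by $T$. □

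## 5. Examples

**Example 5.1.** Away from $(0,1)$, the mapping (1.2) is a positive multiple of the monotone mapping $(1+x_2,-x_1)$. Hence $\delta(T_0)=0$ on every convex body. Changing the single value $T_0(0,1)$ to $(2,0)$ makes it pseudomonotone, as in Theorem 3.5. Adding $t>0$ to the scalar factor gives the approximations of Corollary 4.2, and $t=1$ is the example of [5].

**Example 5.2** (the exponent $1/5$ is optimal). Let $K$ be the unit disc, and let $0<\rho\le1/2$. Put $\varphi(t)=\min\{1,\max\{2-t,0\}\}$ and
$$T_\rho x=(p(x),1),\qquad p(x)=x_1\big(1-2\varphi(|x|/\rho)\big).$$
Then $T_\rho$ is $5$-Lipschitz and $\|T_\rho\|\le\sqrt2$. Also $|p(x)|\le|x_1|$ and $|p(x)-x_1|\le2\rho$.

We have $p(-\rho,0)=\rho$ and $p(\rho,0)=-\rho$. So the pair $((-\rho,0),(\rho,0))$ fails for every mapping at uniform distance less than $\rho$ from $T_\rho$. The distance from $T_\rho$ to the pseudomonotone mappings is therefore at least $\rho$.

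Now let $(x,y)$ fail for $T_\rho$, and put $\Delta=y-x$. Then
$$p(x)\Delta_1+\Delta_2\ge0>p(y)\Delta_1+\Delta_2,$$
so $(p(y)-p(x))\Delta_1<0$. Hence one of the two points lies in $B(0,2\rho)$, and $|\Delta_1|\le4\rho$. It follows that $|p(x)|,|p(y)|\le6\rho$ and $|\Delta_2|\le24\rho^2$. Consequently,
$$\delta(T_\rho)\le\frac{2\cdot4\pi\rho^2\cdot8\rho\cdot48\rho^2}{\pi^2}<1000\rho^5 .$$
No exponent larger than $1/5$ is therefore possible in Corollary 3.10. Moreover, the test accepts $T_\rho$ with probability at least $1/2$ whenever $N\le1/(2000\rho^5)$.

**Example 5.3** (quasimonotonicity is not enough). This is a continuous mapping that is quasimonotone but not properly quasimonotone in the sense of [7]. Let $a_1,a_2,a_3$ be equally spaced counterclockwise on the unit circle, with indices taken modulo $3$, and put $t_i=a_i^\perp-a_i/2$. On the unit disc define $T=\sum_i\varphi_it_i$. Here $\varphi_i\ge0$ is continuous, is supported very near $a_i$, and satisfies $\varphi_i(a_i)=1$.

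Since $\langle t_i,a_{i-1}-a_i\rangle=\frac34-\frac{\sqrt3}2<0$, the mapping $T$ is quasimonotone. Suppose $S$ were pseudomonotone and at uniform distance less than $1/2$ from $T$. Then $\langle Sa_i,-a_i\rangle>0$, and so $\langle S(0),-a_i\rangle>0$, for all $i$. This is impossible because $a_1+a_2+a_3=0$.

Thus our theorems would be false if the first inequality in (1.1) were made strict in the test.

## 6. Conclusion

As observed in [5], random pairs cannot prove that a mapping is pseudomonotone. On a convex body in $\mathbb R^n$, we have shown that they do certify a pseudomonotone mapping nearby, in the senses of Theorems 3.5 and 3.6. For Lipschitz mappings in the plane, the certified distance has the exact order $N^{-1/5}$, and the nearby mapping can be taken polynomial.

Our results are finite-dimensional, and optimality is proved only for the planar Lipschitz class. For general Lipschitz mappings in dimension $n\ge3$, we obtain neither an explicit rate nor polynomial approximants. Both questions remain open here.
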